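# Simulation-Based Deconvolution When the Noise Erases Most Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional maximum mean discrepancy fits a latent distribution by adding noise to the model instead of removing it from the data. Its theory nevertheless assumes what Fourier inversion needs: a noise characteristic function that is nonzero almost everywhere. We ask what can be recovered without this assumption. The minimum discrepancy estimator turns out to be uniformly consistent, over all latent distributions, whenever the problem is identifiable. Linear estimators cannot be uniformly consistent once the zeros have positive measure. For such noise in dimension $d$, with a finite moment of order $\alpha\ge0$, we show that the best possible risk in squared maximum mean discrepancy is $N^{-d/(d+2\alpha)+o(1)}$. The lower bound holds for every such noise law. The minimum discrepancy estimator attains it for laws that erase any prescribed proportion of the frequencies short of all. Without a moment condition, these laws allow the noise-free rates, for distributions and for Sobolev densities, up to a factor $N^{o(1)}$.

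**Key Words:** Compressed sensing; Deconvolution; Maximum mean discrepancy; Measurement error; Minimax rate; Zeros of characteristic functions.

## 1 Introduction

Additive measurement error multiplies the characteristic function of a latent distribution by that of the noise. Frequencies at which the second factor is small are hard to recover, and those at which it vanishes are erased. Classical deconvolution divides by this factor, and therefore assumes that the erased set is empty or negligible.

Vashistha et al. (2026a) avoid the division. They convolve a candidate distribution with the known noise and compare the result with the data in maximum mean discrepancy (MMD), calling this criterion convMMD. Their Assumption 5, convolution invertibility, still requires the erased set to have Lebesgue measure zero. This leaves open whether simulating the noise can succeed where inverting it cannot.

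*Our idea: treat the noise as a sensing device.* The difference of two probability measures has total variation norm at most two. In compressed sensing, a norm bound of this kind lets a small, well-spread set of frequencies control all the others. Minimizing convMMD over probability measures imposes the bound automatically. The surviving frequencies must be spread at fine scales, which forces the noise to have heavy tails. The tails then limit the rate.

*Theoretical properties.* Error is measured by the ordinary MMD between latent distributions, which are unrestricted.

1. Identifiability implies uniform stability. If convMMD is a metric, it is uniformly equivalent to MMD (Theorem 1).
2. Stability can be polynomial even when the surviving frequencies have arbitrarily small total measure (Theorem 2).
3. Convolution invertibility is exactly the condition for uniform consistency of linear estimators. The convMMD estimator does not need it (Theorem 3).
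4. When the condition fails and the noise has $\alpha$ moments, the best possible exponent is $d/(d+2\alpha)$, and the convMMD estimator attains it (Theorem 4). A corresponding result holds for densities (Theorem 5).

*Related work.* Devroye (1989) proved universal consistency when the erased set is null. Rates under isolated zeros were obtained by Hall and Meister (2007), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021), among others. Meister (2007) permits much larger zero sets but requires a compactly supported target. For convMMD, Vashistha et al. (2026b) give an oracle inequality in convMMD itself, and $L_2$ rates for ordinary smooth and supersmooth noise.

It is classical that identifiability holds exactly when the erased set has empty interior (Meister, 2009, Ch. 2; Sriperumbudur et al., 2010). We claim no novelty for this fact, or for consistency at a fixed target, which follows from the metrization theorem of Simon-Gabriel et al. (2023). Our subject is uniformity and rates. We know of no earlier polynomial rate, for unrestricted targets, with an erased set of positive measure.

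The link between norm equivalence and recovery from few frequencies comes from compressed sensing (Candès et al., 2006; Kashin and Temlyakov, 2007). We use a theorem of Guédon et al. (2008), which extends work of Bourgain and Talagrand, and the tensor product argument of Indyk and Szarek (2010). The new difficulty is that the sensing operator must be convolution with a single probability measure with prescribed moments.

*Scope.* The paper is theoretical, and the noise law is known. Noise with an exponential moment has an analytic characteristic function, so its erased set is null. The laws attaining our bounds are constructed for the purpose and are not proposed as models of instruments. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Background

Let $\mathcal P$ be the set of all Borel probability measures on $\mathbb R^d$, and let $\lambda$ be Lebesgue measure. For a finite signed measure or integrable function $u$, write $\varphi_u(t)=\int e^{it\cdot x}u(dx)$.

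**Assumption 1** (Kernel). The kernel is $k(x,y)=\kappa(x-y)=\int h(z-x)h(z-y)\,dz$, where $h$ is real, $\int h(x)^2(1+|x|)^{d+1}dx<\infty$, and $\varphi_h$ has no zeros.

The spectral density $\rho=(2\pi)^{-d}|\varphi_h|^2$ is then continuous and positive, with integral $K=\kappa(0)$. Gaussian, Laplace and Matérn kernels and finite mixtures of Gaussian kernels all qualify, because in each case every derivative of $\rho^{1/2}$ is square integrable.

Let $\mu_p$ be the mean embedding of $p$ in the reproducing kernel Hilbert space $\mathcal H$ of $k$ (Gretton et al., 2012). Then
$$
\mathrm{MMD}^2(p,q)=\|\mu_p-\mu_q\|_{\mathcal H}^2=\|h*(p-q)\|_2^2=\int|\varphi_p-\varphi_q|^2\rho .
$$

### 2.2 MMD with noisy data

**Assumption 2** (Known noise). We observe $\widetilde W_i=W_i+U_i$ for $i=1,\dots,N$. Here $W_i\sim p\in\mathcal P$ and $U_i\sim m$, all these variables are independent, and $m$ is known.

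Both assumptions hold throughout. Under heteroscedastic noise, $m$ is the marginal noise law. The discrepancy of Vashistha et al. (2026a) is
$$
\mathrm{convMMD}^2(p,q,m)=\mathrm{MMD}^2(p*m,q*m)=\int|\varphi_p-\varphi_q|^2|\varphi_m|^2\rho .
$$
It gives no weight to the closed, symmetric set
$$
\mathcal T_0=\{t:\varphi_m(t)=0\}.
$$
Convolution invertibility means that $\lambda(\mathcal T_0)=0$.

### 2.3 Properties

We first compare the two discrepancies through the modulus
$$
\omega(\delta)=\sup\{\mathrm{MMD}(p,q):p,q\in\mathcal P,\ \mathrm{convMMD}(p,q,m)\le\delta\}.
$$

**Theorem 1** (Uniform stability). *If $\mathcal T_0$ has empty interior, then $\omega(\delta)\to0$ as $\delta\to0$. Otherwise there are $p\ne q$ with $p*m=q*m$.*

No tightness or smoothness condition is imposed on $p$ and $q$. The next result shows that the modulus can be polynomial when $\mathcal T_0$ is very large. For $x\ge3$, write
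$$
\Lambda(x)=\exp\{C(\log x\,\log\log x)^{1/2}\}=x^{o(1)} .
$$
The constant $C$ may change between occurrences and depends only on the fixed parameters of each statement.

**Theorem 2** (Stability with most frequencies erased). *Let $\alpha\ge0$ and $0<\varepsilon<1$. Consider the inequality*
$$
\mathrm{MMD}(p,q)\le\Lambda(L)\{L^{\alpha}\,\mathrm{convMMD}(p,q,m)+L^{-d/2}\}\qquad(p,q\in\mathcal P;\ L\ge3).\tag{1}
$$

*(a) There is a symmetric law $m$ on $\mathbb Z^d$, with $E|U|^\alpha<\infty$, such that $\mathcal T_0$ fills a proportion at least $1-\varepsilon$ of the period cube $[0,2\pi)^d$ and (1) holds for every kernel satisfying Assumption 1.*

*(b) There is a symmetric law $m$ with a bounded continuous density and $E|U|^\alpha<\infty$, such that $\lambda(\mathbb R^d\setminus\mathcal T_0)\le\varepsilon$ and (1) holds for every finite mixture of Gaussian kernels.*

Taking $L=\delta^{-2/(d+2\alpha)}$ gives $\omega(\delta)\le\delta^{d/(d+2\alpha)-o(1)}$. Since convMMD never exceeds MMD, for $\alpha=0$ the two distances agree up to a subpolynomial factor. In part (b) this is so even though convMMD uses only a set of frequencies of measure at most $\varepsilon$.

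### 2.4 Estimation

Let $P_N$ be the empirical distribution of the observations. A convMMD estimator is any measurable $\widehat p_N\in\mathcal P$ such that
$$
\mathrm{MMD}(P_N,\widehat p_N*m)\le\inf_{q\in\mathcal P}\mathrm{MMD}(P_N,q*m)+(K/N)^{1/2}.
$$
One can be selected from any countable MMD-dense subset of $\mathcal P$. The objective is convex in $q$ and has no penalty. The triangle inequality and the bound $E\,\mathrm{MMD}^2(P_N,p*m)\le K/N$ give
$$
E\,\mathrm{convMMD}^2(\widehat p_N,p,m)\le9K/N.\tag{2}
$$
This is the usual minimum distance argument (Briol et al., 2019), and it is all that we use about $\widehat p_N$.

Define the maximum risk of this estimator and the minimax risk by
$$
r_N=\sup_{p\in\mathcal P}E\,\mathrm{MMD}^2(\widehat p_N,p),\qquad
R_N=\inf_{\widehat\mu}\sup_{p\in\mathcal P}E\|\widehat\mu-\mu_p\|_{\mathcal H}^2,
$$
where the infimum is over all $\mathcal H$-valued estimators. Let $R_N^{\rm lin}$ be the same infimum over linear estimators $\widehat\mu=N^{-1}\sum_iT(\widetilde W_i)$, where the measurable map $T:\mathbb R^d\to\mathcal H$ may depend on $N$ and $m$. Deconvolution kernel, ridge and series estimators with deterministic tuning are linear.

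**Theorem 3** (Simulation versus inversion). *If $\mathcal T_0$ has empty interior, then $r_N\to0$. For every noise law and every $N$,*
$$
R_N^{\rm lin}\ge\int_{\mathcal T_0}\rho,
$$
*and $R_N^{\rm lin}$ converges to this integral as $N\to\infty$.*

Thus a linear estimator loses the full spectral mass of the erased frequencies. The convMMD estimator is uniformly consistent whenever any estimator is. Our main result determines how fast the erased frequencies can be recovered.

**Theorem 4** (Optimal exponent). *Let $\alpha\ge0$.*

*(a) For every noise law with $\lambda(\mathcal T_0)>0$ and $E|U|^\alpha<\infty$,*
$$
N^{d/(d+2\alpha)}R_N\to\infty .
$$

*(b) For the laws and kernels of Theorem 2 and all large $N$,*
$$
R_N\le r_N\le\Lambda(N)\,N^{-d/(d+2\alpha)} .
$$

The exponent does not depend on the proportion of frequencies erased. Part (a) also shows that $\Lambda$ cannot be replaced by a constant, either here or in (1). If the noise has all moments and $\lambda(\mathcal T_0)>0$, it rules out every polynomial rate.

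*Example 1.* Take $d=1$ and $k(x,y)=\exp\{-(x-y)^2/2\}$, so that $\rho$ is the standard normal density. Take the noise of Theorem 2(b) with $\varepsilon=0.01$ and $\alpha=2$, which has the finite variance required by Vashistha et al. (2026a). At every sample size, every linear estimator has maximum risk at least $0.996$, while the estimator $\widehat\mu=0$ has maximum risk $1$. The convMMD estimator has maximum risk $N^{-1/5+o(1)}$, and this exponent is minimax.

The quantity $N_\alpha=N^{d/(d+2\alpha)}$ also acts as an effective sample size for densities. For $s,M>0$, let $\mathcal S$ be the class of probability densities $f$ with $\int|\varphi_f(t)|^2(1+|t|^2)^s dt\le M$. Compute $\widehat p_N$ with $h$ equal to the $\mathcal N(0,b^2I_d)$ density, where $b=N_\alpha^{-1/(2s+d)}$. Let $\widehat f_N$ have Fourier transform $\varphi_{\widehat p_N}(t)1(|t|\le1/b)$.

**Theorem 5** (Density estimation). *For the law of Theorem 2(a) and all large $N$,*
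$$
\sup_{f\in\mathcal S}E\|\widehat f_N-f\|_2^2\le\Lambda(N)\,N_\alpha^{-2s/(2s+d)} .
$$
*For every law on $\mathbb Z^d$ with $\lambda(\mathcal T_0)>0$ and $E|U|^\alpha<\infty$, there is $c>0$ such that the minimax risk over $\mathcal S$ is at least $cN_\alpha^{-2s/(2s+d)}$ for all large $N$.*

For $\alpha=0$, the upper bound is the classical rate for uncontaminated data, up to the factor $\Lambda(N)$.

## 3 Discussion

Convolution invertibility marks the limit of linear inversion, while minimum convMMD estimation remains uniformly consistent up to the limit of identifiability. Between these limits, the best attainable exponent is set by the moments of the noise.

Three questions remain. The subpolynomial factor in Theorem 4 must diverge, but we have not found its order. We have determined the best exponent within each moment class, not the exponent of every individual law. Finally, the construction is nonexplicit and has large constants, so it does not show whether the effect is visible at practical sample sizes.

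# Supplementary Material

## S1 Proofs of theoretical results

Positive constants $c,C$ may change from line to line. Fix an even Schwartz probability density $g$ such that $\varphi_g$ is positive on $(-4\pi,4\pi)^d$ and zero elsewhere. To obtain one, take $\varphi_g$ proportional to $\psi*\psi$, where $\psi\ge0$ is smooth, even and positive exactly on $(-2\pi,2\pi)^d$. Put $g_L(x)=L^{-d}g(x/L)$.

We also use the translation-invariant norm
$$
[f]=\bigg\{\int_{[0,1)^d}\Big(\sum_{y\in\mathbb Z^d}|f(x+y)|\Big)^2dx\bigg\}^{1/2}.
$$
Assumption 1 and the Cauchy–Schwarz inequality give $[h]<\infty$. Minkowski's inequality gives $[h*(p-q)]\le2[h]$ for $p,q\in\mathcal P$.

### S1.1 Uniform stability

**Proof of Theorem 1.** We use the translation argument familiar from concentration compactness (Lions, 1984). Suppose that $\mathcal T_0$ has empty interior, that $\mathrm{convMMD}(p_n,q_n,m)\to0$, and that $\mathrm{MMD}(p_n,q_n)\ge\delta>0$. With $u_n=p_n-q_n$,
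$$
\delta^2\le\int(\kappa*u_n)\,du_n\le2\|\kappa*u_n\|_\infty .
$$
Both discrepancies are translation invariant, so we may assume that $|\kappa*u_n(0)|\ge\delta^2/3$.

Along a subsequence, $u_n$ converges to a finite signed measure $u$ in the weak-star topology of $C_0(\mathbb R^d)^*$. Since $\kappa\in C_0$, we have $\kappa*u(0)\ne0$. Also $\kappa*m\in C_0$, and
$$
|\kappa*m*u_n(x)|\le K^{1/2}\mathrm{convMMD}(p_n,q_n,m)\to0
$$
for every $x$. Hence $\kappa*m*u=0$, so $\rho\varphi_m\varphi_u=0$. The continuous function $\varphi_u$ therefore vanishes on the dense complement of $\mathcal T_0$. This gives $u=0$, a contradiction.

If $\mathcal T_0$ contains a ball, it contains the reflected ball too. There is then a real Schwartz function $u\neq0$ with $\varphi_u$ supported in $\mathcal T_0$. It satisfies $u*m=0$, and $\int u=0$ because $0\notin\mathcal T_0$. Take $p$ and $q$ to be its normalized positive and negative parts. ∎

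### S1.2 Construction of the noise

**Lemma S1** (Guédon et al., 2008, Theorem 3(1)). *There is an absolute constant $C$ with the following property. Given $J$ orthonormal functions on a probability space, each bounded in modulus by one, and an integer $1<r<J$, one can delete at most $r$ of them so that every $v$ in the complex span of the rest satisfies*
$$
\|v\|_{L_2}\le C\xi(\log\xi)^{5/2}\|v\|_{L_1},\qquad \xi=\{(J/r)\log r\}^{1/2}.
$$

Applying this lemma directly to a large cyclic group gives a set of frequencies with no known structure. We could not then ensure that a characteristic function with small support is large on that set. We therefore apply it to many small groups and combine the results.

**Lemma S2.** *For every sufficiently large $n$, there are an integer $L_n\in[n^{n^2},2^nn^{n^2}]$ and a nonzero, finite, symmetric, positive measure $m_n$ on $\mathbb Z^d$ such that:*

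*(i) $\int|x|^\alpha m_n(dx)\le C_\alpha nL_n^\alpha$ for every $\alpha\ge0$;*

*(ii) $\varphi_{m_n}\ge0$, and it is nonzero on a proportion at most $Cn^{-2d-2}$ of $[0,2\pi)^d$;*

*(iii) whenever $[f]<\infty$,*
$$
\|f\|_2\le n^{Cn}\big(\|f*m_n\|_2+L_n^{-d/2}[f]\big).
$$

**Proof.** *Step 1: choosing the frequencies.* By the prime number theorem, for large $n$ there are distinct primes $B_1,\dots,B_n\in[n^n,2n^n]$. Put $L=L_n=\prod_jB_j$ and $\gamma=n^{-2d-3}$. Norms on finite groups will refer to the uniform probability measure.

Apply Lemma S1 to the characters $x\mapsto e^{-2\pi ia\cdot x/B_j}$ of $\mathbb Z_{B_j}^d$, with $r=\lfloor\gamma B_j^d\rfloor$. Here $\xi\le n^C$. We obtain sets $D_j\subset\mathbb Z_{B_j}^d$ with $1\le\#D_j\le\gamma B_j^d$, and a number $1\le H\le n^C$, such that $\|v\|_{L_2}\le H\|v\|_{L_1}$ on the span of the characters indexed outside $D_j$. Define
$$
\mathcal E=\{a\in\mathbb Z_L^d:\ a\bmod B_j\in D_j\text{ for some }j\}.
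$$

*Step 2: an inequality on $\mathbb Z_L^d$.* For $v(x)=\sum_ac_ae^{-2\pi ia\cdot x/L}$, let $\Pi v$ be the part of the sum with $a\in\mathcal E$. We claim that
$$
\|v\|_{L_2}\le2H^n(\|\Pi v\|_{L_2}+\|v\|_{L_1}).\tag{S1}
$$
By the Chinese remainder theorem, the map $(x_1,\dots,x_n)\mapsto x=\sum_j(L/B_j)x_j$ is a bijection from $\prod_j\mathbb Z_{B_j}^d$ to $\mathbb Z_L^d$. In these coordinates,
$$
e^{-2\pi ia\cdot x/L}=\prod_je^{-2\pi ia\cdot x_j/B_j}.
$$
Suppose first that $\Pi v=0$. As a function of $x_j$ alone, $v$ then has no frequencies in $D_j$. Minkowski's inequality and Step 1 give
$$
\big\|\,\|v\|_{L_1(x_1,\dots,x_{j-1})}\big\|_{L_2(x_j)}
\le\big\|\,\|v\|_{L_2(x_j)}\big\|_{L_1(x_1,\dots,x_{j-1})}
\le H\|v\|_{L_1(x_1,\dots,x_j)} .
$$
Take the $L_2$ norm in $x_{j+1},\dots,x_n$ and chain these inequalities over $j$. This gives $\|v\|_{L_2}\le H^n\|v\|_{L_1}$, as in Indyk and Szarek (2010, Proposition 1). For general $v$, apply this bound to $v-\Pi v$ and use $\|\Pi v\|_{L_1}\le\|\Pi v\|_{L_2}$. This proves (S1).

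*Step 3: transfer to $\mathbb Z^d$.* Let $u\in\ell_1(\mathbb Z^d)$ and $\theta\in[0,2\pi/L)^d$. Set
$$
v_\theta(x)=\sum_{a\in\mathbb Z_L^d}\varphi_u(\theta+2\pi a/L)\,e^{-2\pi ia\cdot x/L}
=L^d\sum_{y\equiv x\ (\mathrm{mod}\ L)}u(y)e^{i\theta\cdot y}.
$$
Then $\|v_\theta\|_{L_1}\le\|u\|_{\ell_1}$. Apply (S1) to $v_\theta$ and take the $L_2$ norm with respect to $(2\pi)^{-d}d\theta$, a measure of total mass $L^{-d}$. Parseval's identity yields
$$
\|u\|_{\ell_2}\le2H^n\bigg[\Big\{(2\pi)^{-d}\int_\Omega|\varphi_u|^2\Big\}^{1/2}+L^{-d/2}\|u\|_{\ell_1}\bigg],\tag{S2}
$$
where $\Omega=\bigcup_{a\in\mathcal E}\{2\pi a/L+[0,2\pi/L)^d\}$ is a subset of the torus $(\mathbb R/2\pi\mathbb Z)^d$.

*Step 4: a positive measure that retains $\Omega$.* Fix $j$ and write $B=B_j$ and $D=D_j$. Let $\nu$ give mass $g_B(x)$ to each $x\in\mathbb Z^d$. By Poisson summation,
$$
\varphi_\nu(t)=\sum_{y\in\mathbb Z^d}\varphi_g\{B(t+2\pi y)\}\ge0 .
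$$
Thus $\nu$ is a probability measure. Its transform is nonzero on a proportion at most $(4/B)^d$ of the torus and is at least $c$ on $[0,2\pi/B]^d$. Since $g$ is Schwartz, $\sum_x|x|^\alpha\nu(x)\le C_\alpha B^\alpha$.

Define a symmetric measure $0\le\sigma_j\le\nu$ by
$$
\sigma_j(x)=\frac{\nu(x)}{2\,\#D}\sum_{a\in D}\{1+\cos(2\pi a\cdot x/B)\}.
$$
Its transform is
$$
\varphi_{\sigma_j}(t)=\frac1{4\,\#D}\sum_{a\in D}\{2\varphi_\nu(t)+\varphi_\nu(t-2\pi a/B)+\varphi_\nu(t+2\pi a/B)\}\ge0 .
$$
This function is nonzero on a proportion at most $3\cdot4^d\gamma$ of the torus. For each $a\in D$, it is at least $cB^{-d}$ on $2\pi a/B+[0,2\pi/B]^d$.

Let $m_n$ be the sum over $j$ of the images of $\sigma_j$ under $x\mapsto(L/B_j)x$. Property (i) follows from the moment bound for $\nu$. We have
$$
\varphi_{m_n}(t)=\sum_{j=1}^n\varphi_{\sigma_j}(Lt/B_j).
$$
Multiplication by the integer $L/B_j$ preserves the uniform measure on the torus, so (ii) follows.

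If $t\in\Omega$, then $Lt/B_j$ lies in $2\pi a/B_j+[0,2\pi/B_j]^d$, modulo $2\pi$, for some $j$ and some $a\in D_j$. Hence $\varphi_{m_n}\ge c(2n^n)^{-d}$ on $\Omega$, and (S2) gives
$$
\|u\|_{\ell_2}\le n^{Cn}\big(\|u*m_n\|_{\ell_2}+L^{-d/2}\|u\|_{\ell_1}\big).
$$
Apply this to $u(y)=f(x+y)$ and take the $L_2$ norm over $x\in[0,1)^d$ to obtain (iii). ∎

**Proof of Theorem 2.** (a) Put
$$
m=\sum_{n\ge n_0}w_nm_n,\qquad w_n=c_0n^{-3}L_n^{-\alpha},
$$
where $c_0$ makes the total mass one. By Lemma S2(i), this normalization is possible and $E|U|^\alpha<\infty$. By (ii), $\varphi_m$ is nonzero on a proportion at most $C\sum_{n\ge n_0}n^{-2d-2}$ of the torus. Choose $n_0$ so that this is at most $\varepsilon$.

All the transforms are nonnegative, so $\varphi_m\ge w_n\varphi_{m_n}\ge0$. Therefore $\|f*m_n\|_2\le w_n^{-1}\|f*m\|_2$.

Given $L\ge3$, take the least $n\ge n_0$ with $n^{n^2}\ge L$. Minimality gives $L\le L_n\le n^{Cn}L$ and $n^2\log n\le C\log L$. The second bound implies
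$$
n\log n\le C(\log L\,\log\log L)^{1/2}.
$$
Lemma S2(iii) now yields
$$
\|f\|_2\le\Lambda(L)\big(L^\alpha\|f*m\|_2+L^{-d/2}[f]\big),\tag{S3}
$$
with a constant depending only on $d,\alpha,\varepsilon$. Taking $f=h*(p-q)$ proves (1).

(b) Put instead
$$
m=\sum_{n\ge n_0}w_n\,m_n*g_{1/n^2}.
$$
This law is symmetric and has a finite moment of order $\alpha$. The transform of its $n$th term is nonnegative and supported in $[-4\pi n^2,4\pi n^2]^d$, a union of $(4n^2)^d$ period cubes. By Lemma S2(ii),
$$
\lambda(\mathbb R^d\setminus\mathcal T_0)\le C\sum_{n\ge n_0}n^{-2}\le\varepsilon
$$
for large $n_0$. In particular $\varphi_m$ is integrable, so $m$ has a bounded continuous density.

Let $f=h*g_{1/n^2}*(p-q)$. Then $[f]\le2[h]$ and
$$
\|f*m_n\|_2\le w_n^{-1}\mathrm{convMMD}(p,q,m).
$$
On $[-2\pi n^2,2\pi n^2]^d$ we have $\varphi_g(t/n^2)\ge c$. Outside this cube, $\rho$ has mass at most $Ce^{-cn^4}\le CL_n^{-d}$. Thus
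$$
\mathrm{MMD}(p,q)\le C\|f\|_2+CL_n^{-d/2}.
$$
Apply Lemma S2(iii) and choose $n$ as in part (a). ∎

### S1.3 Consistency and linear estimators

**Proof of Theorem 3.** By (2) and Markov's inequality,
$$
r_N\le\omega(\delta)^2+36K^2/(N\delta^2)
$$
for every $\delta>0$. The first assertion follows from Theorem 1.

Identify $\mathcal H$ with the Hermitian functions in $L_2(\rho)$, so that $k(\cdot,x)$ becomes $t\mapsto e^{it\cdot x}$. Consider a linear estimator with maximum risk $r<\infty$, and take a jointly measurable version $T(y,t)$ of its defining map. Put $V(x,t)=E\,T(x+U,t)$. The bias–variance decomposition at $p=\delta_x$ gives
$$
\int|V(x,t)-e^{it\cdot x}|^2\rho(t)\,dt\le r,\qquad E\|T(x+U)\|_{\mathcal H}^2\le C_T,
$$
where $C_T=Nr+(K^{1/2}+r^{1/2})^2$ does not depend on $x$.

Let $A_L(t)=\int g_L(x)e^{-it\cdot x}V(x,t)\,dx$. Jensen's inequality gives $\int|A_L-1|^2\rho\le r$. By Fubini's theorem, for almost every $t$,
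$$
A_L(t)=\int T(y,t)e^{-it\cdot y}v_L(y,t)\,dy,\qquad v_L(y,t)=\int g_L(y-z)e^{it\cdot z}m(dz).
$$
We always have $|v_L(y,t)|\le(g_L*m)(y)$. For $t\in\mathcal T_0$, subtracting $g_L(y)\varphi_m(t)=0$ also gives
$$
|v_L(y,t)|\le\Delta_L(y)=\int|g_L(y-z)-g_L(y)|\,m(dz).
$$
Continuity of translation in $L_1$ and dominated convergence show that $\|\Delta_L\|_1\to0$ as $L\to\infty$. By the Cauchy–Schwarz inequality,
$$
\int_{\mathcal T_0}|A_L|^2\rho\le\|\Delta_L\|_1\int\|T(y)\|_{\mathcal H}^2(g_L*m)(y)\,dy\le C_T\|\Delta_L\|_1\to0 .
$$
Hence $r\ge\int_{\mathcal T_0}\rho$.

Conversely, take $T(y,t)=e^{it\cdot y}/\varphi_m(t)$ where $|\varphi_m(t)|>N^{-1/4}$, and zero elsewhere. The maximum risk is at most
$$
\int_{\{|\varphi_m|\le N^{-1/4}\}}\rho+KN^{-1/2},
$$
which tends to $\int_{\mathcal T_0}\rho$. ∎

### S1.4 Rates

For the lower bounds we perturb a density of width $L$ at about $L^d$ erased frequencies. After convolution, only a remainder of mass $o(L^{-\alpha})$ survives. We add a component to the latent density that covers this remainder, so that the information in it is of the order of its squared mass.

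**Lemma S3.** *Suppose that $\lambda(\mathcal T_0)>0$ and $E|U|^\alpha<\infty$. There is a compact set $Q$ such that, for all large $L$, there are a density $p_0$ and a finite family of at least $\exp(cL^d)$ densities $p_a$ satisfying:*

*(i) $p_a\le CL^{-d}$;*

*(ii) for $a\ne a'$, the transform of $p_a-p_{a'}$ is supported in $Q$, and $\|p_a-p_{a'}\|_2^2\ge cL^{-d}$;*

*(iii) $\max_a\mathrm{KL}(p_a*m,\,p_0*m)=o(L^{-2\alpha})$.*

*If $m$ is supported on $\mathbb Z^d$, one may take $Q\subset(-\pi,\pi)^d$.*

**Proof.** *Step 1: erased frequencies.* Let $\ell=\lfloor\alpha\rfloor$, so that $\varphi_m\in C^\ell$. The gradient of a $C^1$ function vanishes almost everywhere on the zero set of that function. By induction, all derivatives of $\varphi_m$ of order at most $\ell$ vanish almost everywhere on $\mathcal T_0$. Thus there is a compact set $S$ of positive measure such that
$$
\int y^\beta e^{-it\cdot y}m(dy)=0\qquad(t\in S;\ |\beta|\le\ell).\tag{S4}
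$$
Shrinking $S$, we may assume that $|t|\le A$ and $|t+t'|\ge1/A$ for all $t,t'\in S$ and some $A>0$. In the lattice case, periodicity lets us take $S\subset(-\pi,\pi)^d$. Let $Q$ be a small compact neighbourhood of $S\cup(-S)$.

Averaging over translates of $(2\pi/L)\mathbb Z^d$ shows that one translate contains at least $J=\lceil\lambda(S)(L/2\pi)^d\rceil$ points of $S$. Choose $J$ of them, $t_1,\dots,t_J$, and define
$$
F_a(x)=J^{-1/2}\sum_{j=1}^Ja_je^{it_j\cdot x}\qquad(a\in\mathbb R^J).
$$
The function $|F_a|$ has period $L$ in each coordinate, and its mean square over $[0,L]^d$ is $|a|^2/J$.

*Step 2: many bounded perturbations.* We use a standard Gaussian volume argument. Take a $1/(2A)$-net of $[0,L]^d$ with at most $CJ$ points. By Bernstein's inequality, $F_a$ is Lipschitz with constant $A\|F_a\|_\infty$. Hence $\|F_a\|_\infty$ is at most twice the maximum of $|F_a|$ on the net.

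Let $a$ be standard normal in $\mathbb R^J$. The real and imaginary parts of $F_a(x)$ are centred normal with variance at most one. The inequality of Šidák (1967) states that
$$
\mathrm{pr}(\max_i|X_i|\le z)\ge\prod_i\mathrm{pr}(|X_i|\le z)
$$
for every centred normal vector $X$. For a sufficiently large $z$, independent of $L$, the bounded set $\{a:\|F_a\|_\infty\le3z\}$ therefore has Gaussian measure at least $2^{-J}$.

The unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$. Any ball of radius $J^{1/2}/7$ thus has Gaussian measure at most $(e^{1/2}/7)^J\le4^{-J}$. A maximal separated subset gives a finite set $\mathcal A$ with $\#\mathcal A\ge2^J$ and
$$
\|F_a\|_\infty\le3z,\qquad|a-a'|^2\ge J/49\qquad(a,a'\in\mathcal A;\ a\ne a').
$$

*Step 3: localization.* In this proof only, replace $g$ by a fixed dilation so that $g\ge c$ on $[0,1]^d$ and $\varphi_g$ is supported in the unit ball. Put
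$$
u_a=g_L\,\mathrm{Re}F_a/(6z).
$$
Then $|u_a|\le g_L/2$ for $a\in\mathcal A$. For large $L$, the transform of $u_a$ is supported in $Q$ and vanishes at the origin, so $\int u_a=0$.

For $L>2A$, the condition $|t_j+t_{j'}|\ge1/A$ implies that $\int g_L^2F_{a-a'}^2=0$. Therefore
$$
\|u_a-u_{a'}\|_2^2=\frac1{72z^2}\int g_L^2|F_{a-a'}|^2\ge cL^{-d}.\tag{S5}
$$

*Step 4: the part that survives convolution.* Define
$$
\Gamma(x,y)=g(x-y)-\sum_{|\beta|\le\ell}\partial^\beta g(x)(-y)^\beta/\beta!,
$$
and put $G(x)=(1+|x|)^{-d-1}$ and $\tau(y)=\min(|y|^\ell,|y|^{\ell+1})$. Taylor's theorem for $|y|\le1$, and the triangle inequality for $|y|>1$, give
$$
|\Gamma(x,y)|\le C\tau(y)\{G(x)+G(x-y)\}.
$$
By (S4), the Taylor polynomial contributes nothing to the convolution. Thus
$$
(u_a*m)(x)=\frac{L^{-d}}{6z}\,\mathrm{Re}\int\Gamma(x/L,y/L)F_a(x-y)\,m(dy).
$$
It follows that $|u_a*m|\le Ce_L$ for every $a\in\mathcal A$, where
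$$
e_L(x)=L^{-d}\int\tau(y/L)\big[G(x/L)+G\{(x-y)/L\}\big]\,m(dy).
$$

Let $\eta_L=\int e_L=2\|G\|_1E\,\tau(U/L)$. This is positive because $m\ne\delta_0$. We have $L^\alpha\tau(y/L)\le|y|^\alpha$, and the left side tends to zero for each $y$. Dominated convergence gives $\eta_L=o(L^{-\alpha})$.

Since $G\le1$, we have $e_L\le C\eta_LL^{-d}$. Since $G(x-y)\ge2^{-d-1}G(x)$ for $|y|\le1$, we also have
$$
e_L*m\ge2^{-d-1}\mathrm{pr}(|U|\le L)\,e_L\ge ce_L
$$
for large $L$.

*Step 5: the hypotheses.* Put
$$
p_0=\frac{g_L}{2}+\frac{e_L}{2\eta_L},\qquad p_a=p_0+u_a\quad(a\in\mathcal A).
$$
These are probability densities satisfying (i), and (ii) follows from Step 3. Finally, $p_0*m\ge ce_L/\eta_L$, so
$$
\mathrm{KL}(p_a*m,\,p_0*m)\le\int\frac{(u_a*m)^2}{p_0*m}\le C\eta_L\int e_L=C\eta_L^2=o(L^{-2\alpha}).
$$
This proves (iii). ∎

**Proof of Theorem 4.** (a) Fix $\delta>0$ and apply Lemma S3 with $L=\delta N^{1/(d+2\alpha)}$. Because $\rho$ is bounded below on $Q$, distinct hypotheses have squared MMD at least $cL^{-d}$. For $N$ observations, their divergences from the common reference law are uniformly $o(NL^{-2\alpha})=o(L^d)$. The logarithm of their number is at least $cL^d$.

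By Fano's inequality, the maximum error probability of every test between the hypotheses tends to one. Hence $R_N\ge cL^{-d}$ for large $N$, with $c$ independent of $\delta$. Therefore
$$
\liminf_{N\to\infty}N^{d/(d+2\alpha)}R_N\ge c\delta^{-d}.
$$
Let $\delta\to0$.

(b) Apply (1) to $\widehat p_N$ and $p$, square, and use (2). This gives $r_N\le\Lambda(L)(L^{2\alpha}/N+L^{-d})$. Take $L=N^{1/(d+2\alpha)}$. ∎

**Proof of Theorem 5.** Throughout, take $L=N^{1/(d+2\alpha)}$, so that $L^d=N_\alpha$.

For the normal density $h$ with $b\le1$, we have $K=\|h\|_2^2\le Cb^{-d}$. Its periodization has integral one and supremum at most $Cb^{-d}$, so $[h]^2\le Cb^{-d}$. Inequalities (S3) and (2) give
$$
E\|h*(\widehat p_N-p)\|_2^2\le\Lambda(N)\,b^{-d}/N_\alpha,
$$
where $p$ has density $f$. Since $|\varphi_h(t)|^2\ge e^{-1}$ for $|t|\le1/b$,
$$
\|\widehat f_N-f\|_2^2\le e\,\|h*(\widehat p_N-p)\|_2^2+Mb^{2s}.
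$$
The choice $b=N_\alpha^{-1/(2s+d)}$ proves the upper bound.

For the lower bound, take the densities of Lemma S3 with $Q\subset(-\pi,\pi)^d$. Let $V$ be an independent random vector with a smooth density $\chi$ supported in $(0,1)^d$. For $W\sim p_a$ and a new parameter $0<b\le1$, let $q_a$ be the mass function of the coordinatewise integer part $\lfloor W\rfloor$. Let $f_a$ be the density of $\lfloor W\rfloor+bV$.

Since $U\in\mathbb Z^d$,
$$
\lfloor W\rfloor+bV+U=\lfloor W+U\rfloor+bV .
$$
By the data processing inequality, Lemma S3(iii) remains valid for the new densities.

Lemma S3(i) gives $\|q_a\|_{\ell_2}^2\le CL^{-d}$. We have $\varphi_{f_a}(t)=\varphi_{q_a}(t)\varphi_\chi(bt)$, where the first factor is periodic and $\varphi_\chi$ is Schwartz. Summing over period cubes gives
$$
\int|\varphi_{f_a}(t)|^2(1+|t|^2)^s dt\le CL^{-d}b^{-d-2s}.
$$
Thus $f_a\in\mathcal S$ if $b=C_1L^{-d/(2s+d)}$ with $C_1$ sufficiently large. This $b$ is at most one for large $N$.

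The sequence $q_a-q_{a'}$ is the restriction to $\mathbb Z^d$ of $(p_a-p_{a'})*1_{(-1,0]^d}$. This function has spectrum in $(-\pi,\pi)^d$, so restriction preserves its $L_2$ norm. On that cube, the transform of the indicator has modulus at least $(2/\pi)^d$. Hence $\|q_a-q_{a'}\|_{\ell_2}^2\ge cL^{-d}$, and
$$
\|f_a-f_{a'}\|_2^2=b^{-d}\|\chi\|_2^2\,\|q_a-q_{a'}\|_{\ell_2}^2\ge cN_\alpha^{-2s/(2s+d)} .
$$
Fano's inequality completes the proof as in Theorem 4(a). ∎
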